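# Minimax Rates for Misspecified Regression with Mixture of Symmetric Stable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Ying showed that correntropy based regression attains the rate $n^{-2/(2+s)}$ under mixture of symmetric stable noise, provided that the target function lies in a hypothesis space with entropy exponent $s<2$. We determine what happens without this proviso. Suppose that the noise law may vary with the input, that its stable exponents lie in $[\alpha,2]$, and that the squared distance from the target to the hypothesis space is at most $\Delta$. For every compact convex hypothesis space with entropy exponent $s<2$, the minimax excess risk equals
$$n^{-\frac{2}{2+s}}+\big(\Delta^{1-\theta}n^{-\theta}\big)^{\frac{2}{2+s\theta}}$$
up to a factor $n^{o(1)}$. The exponent $\theta\in(0,1)$ is a harmonic measure, and equals $\frac2\pi\arccos\frac{2-\alpha}{2+\alpha}$ for $\alpha\le1$. For instance, when Cauchy tails are allowed, misspecification changes the parametric rate from $n^{-1}$ to $n^{-0.7836\ldots}$. The upper bound also holds for non-convex spaces and is attained with a signed mixture of correntropy-induced losses. Correntropy based regression with a single scale parameter is polynomially suboptimal at every value of that parameter.

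## 1 Introduction and Motivation

The correntropy of two random variables is the expected value of a Gaussian kernel of their difference [13]. It induces the bounded loss
$$\ell_\sigma(t)=\sigma^2\big(1-e^{-t^2/\sigma^2}\big),\qquad \sigma>0,$$
which is widely used against impulsive noise. Feng and Ying [8] explained its success by proving that it learns at the least squares rate under mixtures of symmetric stable laws, even when the noise has no mean. Their theorem assumes that the hypothesis space contains the truth. This paper finds the cost of dropping that assumption.

### 1.1 Formulating the Misspecified Problem

We observe $n$ independent copies $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ of a pair $(X,Y)$ with law $\rho$, where
$$Y=f^\star(X)+\varepsilon$$
and $\varepsilon$ is symmetric given $X$. Let $\|\cdot\|_\rho$ be the $L^2$ norm under the law of $X$. For a hypothesis space $\mathcal H$, put
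$$R(f)=\|f-f^\star\|_\rho^2,\qquad R_{\mathcal H}=\min_{h\in\mathcal H}R(h).$$
The *excess risk* of $f$ is $R(f)-R_{\mathcal H}$. It equals the usual excess squared prediction error when $Y$ has finite variance, and it remains meaningful when $Y$ has no mean.

Maximum correntropy criterion based regression (MCCR) is the estimator
$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\frac1n\sum_{i=1}^n\ell_\sigma(y_i-f(x_i)).\tag{1}$$

### 1.2 Misspecification and Heavy Tails in Statistical Learning

Three groups of results are closest to ours.

- **Finite variance.** For bounded responses and entropy exponent $s<2$, the excess risk has the same rate $n^{-2/(2+s)}$ whether or not $f^\star\in\mathcal H$ [19]. The optimal rate for aggregating $N$ functions is $(\log N)/n$ [23]. Extensions to heavy tails [14, 16] assume finite variance. So does the recent minimax theory for well-specified star-shaped classes [11].
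- **A moment of order above one.** MCCR with diverging $\sigma$ is analyzed under moment conditions in [6, 7]. Linear regression with such a moment but no variance is studied in [21]. These conditions exclude Cauchy noise.
- **No mean.** In [8], the excess correntropy risk over $f^\star$ is shown to be comparable to $R(f)$ up to a constant factor. Wen, Betken and Koolen [24] prove a similar comparison, with factor 8, for the Cauchy loss. Such comparisons yield bounds containing a multiple of $R_{\mathcal H}$. They do not show that the excess risk tends to zero when $R_{\mathcal H}>0$.

### 1.3 Motivation and Contribution

These results leave three questions.

**Problem I: The optimal rate.** Does the rate of [8] survive when $f^\star\notin\mathcal H$, as it does for bounded noise? If not, what replaces it?

**Problem II: The leading constant.** How small can the remainder be in an inequality of the form $R(\hat f)\le(1+\kappa)R_{\mathcal H}+\text{remainder}$?

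**Problem III: The scale parameter.** Can MCCR reach the optimal rate if $\sigma$ is chosen suitably as a function of $n$?

We answer all three up to factors $n^{o(1)}$.

- Theorem 3 gives the minimax excess risk stated in the abstract, for every convex $\mathcal H$ with entropy exponent $s<2$ and every level of misspecification. The rate of [8] is lost as soon as $\Delta$ exceeds it by a power of $n$.
- Theorem 2 gives the remainder $(\kappa^{-(1-\theta)/\theta}/n)^{2/(2+s)}$, without convexity. This dependence on $\kappa$ is optimal.
- Theorem 4 shows that MCCR cannot beat $n^{-2\alpha/(2+\alpha)}$ even when $\mathcal H$ consists of constants. The minimax rate for that space is $n^{-\theta}$, and $\theta>2\alpha/(2+\alpha)$.

Several ingredients come from earlier work. The Fourier treatment of correntropy follows [8], and positive mixtures of correntropy kernels appear in [4]. Cancelling finitely many powers in a bias expansion is Richardson extrapolation, a version of which is used for stable jumps in [10]. Here a continuum of powers must be suppressed at once. Harmonic measure is known to govern the stability of analytic continuation [22]. Our estimator combines the truncated min–max criterion of [2] with the star and midpoint constructions of [1, 12, 14]. The passage from a bias–variance inequality to a pair of priors follows the duality principle of [5, 17].

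Section 2 defines the noise class and the exponent $\theta$. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Mixture of Symmetric Stable Distributions and Its Learning Exponent

For $0<\beta\le2$, let $Z_\beta$ have characteristic function $e^{-|t|^\beta}$ and density $p_\beta$. Write $p_{\beta,r}$ for the density of $rZ_\beta$. Fix $\alpha\in(0,2)$ throughout.

**Definition 1.** The class $\mathcal M_\alpha$ consists of all mixtures of the laws of $rZ_\beta$ with $\beta\in[\alpha,2]$ and $r\in(0,1]$.

Any other bound on $r$ reduces to this one by a change of units. We use the following classical facts [25]. The density $p_\beta$ is even, bounded and decreasing on $[0,\infty)$. For fixed $\beta<2$ it satisfies $p_\beta(t)\asymp(1+|t|)^{-1-\beta}$. Moreover,
$$\mathbb E|Z_\beta|^z=\Gamma(1-z/\beta)\,\frac{2^z\,\Gamma((1+z)/2)}{\sqrt\pi\,\Gamma(1-z/2)},\qquad -1<\operatorname{Re}z<\beta.\tag{2}$$
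Two integrations by parts in $p_\beta'(t)=-\frac1\pi\int_0^\infty \xi e^{-\xi^\beta}\sin(\xi t)\,d\xi$ also give
$$|p_\beta'(t)|\le C(1+|t|)^{-2}\quad\text{uniformly in }\beta\in[\alpha,2].\tag{3}$$

**Definition 2.** Let
$$a=1-\frac\alpha2,\qquad S=\bigcup_{k\ge1}[k\alpha,2k].$$
The *learning exponent* $\theta$ is the probability that Brownian motion in $\mathbb C$, started at $0$, hits the line $\operatorname{Re}z=-a$ before it hits $S$. We write $\lambda=(1-\theta)/\theta$.

The set $S$ lists the powers of $1/\sigma$ that occur in the bias of $\ell_\sigma$. The number $a$ is the power of $\sigma$ in the standard deviation of $\ell_\sigma'(Z_\alpha)$.

If $\alpha\le1$, then $S=[\alpha,\infty)$. The bounded harmonic function $\frac2\pi\operatorname{Re}\arccos\frac{z+a}{\alpha+a}$ equals $1$ on the line and $0$ on $S$. Hence
$$\theta=\frac2\pi\arccos\frac{2-\alpha}{2+\alpha}\qquad(0<\alpha\le1).\tag{4}$$
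For $\alpha>1$, the right side of (4) is a lower bound for $\theta$. Since $\frac2\pi\arccos x>1-x$ on $(0,1)$, and since $S$ contains an interval, we have for every $\alpha\in(0,2)$
$$\frac{2\alpha}{2+\alpha}<\theta<1.$$

## 3 Misspecified Regression with Mixture of Symmetric Stable Noise

### 3.1 Notations and Assumptions

The input space $\mathcal X$ is a compact metric space without isolated points, such as $[0,1]^d$. The space $\mathcal H$ is a compact subset of $C(\mathcal X)$ whose members are bounded by $M$.

**Assumption 1.** The function $f^\star$ is measurable with $\|f^\star\|_\infty\le2M$. For each $x$, the law of $\varepsilon$ given $X=x$ belongs to $\mathcal M_\alpha$.

As in Assumption 1 of [8], the noise law may depend on $x$. Let $\mathcal N_2(\mathcal H,\eta)$ be the supremum, over finitely supported probability measures $\mu$, of the $\eta$-covering number of $\mathcal H$ in $L^2(\mu)$. Up to a constant, the following is the complexity assumption of [8].

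**Assumption 2.** For some $s\in(0,2)$ and $D\ge1$, we have $\log\mathcal N_2(\mathcal H,\eta)\le D\eta^{-s}$ for all $\eta>0$.

The minimax excess risk at misspecification level $\Delta$ is
$$\mathcal R_n(\mathcal H,\Delta)=\inf_{\hat f}\ \sup_{\rho:\ R_{\mathcal H}\le\Delta}\big(\mathbb ER(\hat f)-R_{\mathcal H}\big).$$
Here $\rho$ ranges over the laws satisfying Assumption 1, and $\hat f$ need not take values in $\mathcal H$. The choice $\Delta=9M^2$ imposes no restriction.

We write $P_n$ for the empirical mean. The letters $\zeta,\iota$ denote small positive numbers. Constants $c,C$, and those hidden in $\lesssim$, may depend on $\alpha,M,s,\zeta,\iota$.

### 3.2 Near-Unbiasedness of Signed Mixtures of Correntropy-induced Losses

**Definition 3.** Let $b>0$ and $V\ge1$. An even function $L\in C^2(\mathbb R)$ is *$(b,V)$-calibrated* if $\|L''\|_\infty\le\sqrt V$ and, for every $\varepsilon$ with law in $\mathcal M_\alpha$,
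$$\mathbb E L'(\varepsilon)^2\le V,\qquad \sup_{|u|\le3M}\big|\mathbb EL''(u+\varepsilon)-2\big|\le b.$$

For such a loss and $\|f\|_\infty\le M$, the quantity $\mathbb E[L(Y-f(X))-L(\varepsilon)]$ lies between $(1-b/2)R(f)$ and $(1+b/2)R(f)$. This is the comparison of [8, Theorem 1], with constants close to one. The question is how large $V$ must be.

**Theorem 1.** *For every $\zeta>0$ and $b\in(0,1)$, there is a finite signed measure $\nu$ on $[1,\infty)$ such that $L_\nu=\int\ell_\sigma\,d\nu(\sigma)$ is $(b,Cb^{-2\lambda-\zeta})$-calibrated.*

The measure comes from the following lemma.

**Lemma 1.** *Let $K=\bigcup_{k=1}^{k_0}[k\alpha,2k]$ and $\iota>0$. There is a constant $C$, depending also on $k_0$, such that for every $b\in(0,1)$ some signed measure $\nu_0$ on $[1,\infty)$ satisfies*
$$\int d\nu_0=1,\qquad \sup_{z\in K}\Big|\int\sigma^{-z}d\nu_0\Big|\le b,\qquad \int\sigma^a\,d|\nu_0|\le Cb^{-\lambda-\iota}.$$

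*Proof.* The Green function of the half-plane $\operatorname{Re}z>-a$ with a real pole $t$ is
$$G(z,t)=\log\Big|\frac{z+t+2a}{z-t}\Big|.$$
The probability that Brownian motion from $z$ hits $K$ before leaving the half-plane equals $\int G(z,t)\,d\mu(t)$, where $\mu$ is the finite equilibrium measure of $K$ [18]. This potential equals $1$ on $K$, because every point of an interval is regular. At $0$ it is at most $1-\theta$.

Fix $\iota'\in(0,\theta/2)$. By Dini's theorem, for a large $N$ the continuous kernel $\min(G,N)$ has $\mu$-potential at least $1-\iota'/2$ on $K$. Approximate $\mu$ weakly by measures $q^{-1}\sum_i\delta_{t_i}$, with finitely many $t_i\in K$ and repetitions allowed. The truncated potentials converge uniformly on $K$, and $G(0,\cdot)$ is continuous on $K$. So one of these measures has Green potential at least $1-\iota'$ on $K$ and at most $1-\theta+\iota'$ at $0$.

For this measure, the Blaschke product
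$$B(z)=\prod_i\frac{t_i-z}{t_i+z+2a}$$
satisfies $|B|\le e^{-q(1-\iota')}$ on $K$ and $B(0)\ge e^{-q(1-\theta+\iota')}$. It has modulus one on $\operatorname{Re}z=-a$. Put
$$F(z)=\frac1{1+z}\Big(\frac{B(z)}{B(0)}\Big)^m,\qquad m=\Big\lceil\frac{\log(1/b)}{q(\theta-2\iota')}\Big\rceil.$$
Then $F(0)=1$ and $|F|\le b$ on $K$. On the line $\operatorname{Re}z=-a$,
$$|F(z)|+|F'(z)|\le \frac{Cm\,e^{qm(1-\theta+\iota')}}{1+|\operatorname{Im}z|}.$$

The function $F$ is rational with real coefficients, vanishes at infinity, and has its poles in $\operatorname{Re}z<-a$. Hence $F(z)=\int_0^\infty e^{-zv}w(v)\,dv$ on $\operatorname{Re}z\ge-a$ for a real exponential polynomial $w$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int_0^\infty e^{av}|w(v)|\,dv\lesssim\Big(\int_0^\infty(1+v^2)e^{2av}w(v)^2dv\Big)^{1/2}\le Cm\,e^{qm(1-\theta+\iota')}.$$
For $\iota'$ small enough, this is at most $Cb^{-\lambda-\iota}$. Take $\nu_0$ to be the image of $w(v)\,dv$ under $\sigma=e^v$. ∎

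*Proof of Theorem 1.* The conditions of Definition 3 are preserved under mixing, so we may take $\varepsilon=rZ_\beta$. Let $\xi\sim N(0,2)$. Then $\ell_\sigma(t)=\sigma^2\mathbb E[1-\cos(\xi t/\sigma)]$. It follows that $|\ell_\sigma''|\le2$ and
$$\mathbb E\ell_\sigma''(u+\varepsilon)=\mathbb E\big[\xi^2\cos(\xi u/\sigma)\,e^{-|r\xi/\sigma|^\beta}\big].$$
The inequality $ve^{-2v}\le1-e^{-v}$ gives $(\ell_\sigma')^2\le4\ell_\sigma$. So for $\sigma\ge1$,
$$\mathbb E\ell_\sigma'(\varepsilon)^2\le4\sigma^2\,\mathbb E\big[1-e^{-|r\xi/\sigma|^\beta}\big]\lesssim\sigma^{2a}.\tag{5}$$

Put $\iota=\zeta/4$ and choose an integer $J$ with $\iota\alpha J\ge1+\lambda+\iota$. Taylor's theorem for the cosine and the exponential gives
$$\mathbb E\ell_\sigma''(u+\varepsilon)=\sum_{0\le j,k<J}c_{jk}\,\sigma^{-2j-k\beta}+O(\sigma^{-\alpha J}),\tag{6}$$
where
$$c_{jk}=\frac{(-1)^{j+k}u^{2j}r^{k\beta}}{(2j)!\,k!}\,\mathbb E|\xi|^{2+2j+k\beta}.$$
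The remainder bound is uniform, and the coefficients are uniformly bounded, over $\sigma\ge1$, $|u|\le3M$, $r\le1$ and $\beta\in[\alpha,2]$. Also $c_{00}=2$. Every nonzero exponent $2j+k\beta$ lies in $[(j+k)\alpha,2(j+k)]$.

Apply Lemma 1 with $k_0=2J$, and let $\nu$ be the image of $\nu_0$ under $\sigma\mapsto b^{-\iota}\sigma$. Against $\nu$, each nonconstant term of the sum in (6) integrates to $O(b)$. The remainder contributes $O(b^{\iota\alpha J-\lambda-\iota})=O(b)$. Thus $|\mathbb EL_\nu''(u+\varepsilon)-2|\le Cb$.

By (5) and Minkowski's inequality,
$$\|L_\nu''\|_\infty+\big(\mathbb EL_\nu'(\varepsilon)^2\big)^{1/2}\lesssim\int\sigma^a\,d|\nu|\lesssim b^{-\lambda-2\iota}.$$
Replacing $b$ by $b/C$ finishes the proof. ∎

### 3.3 Performance of the Resulting Estimator

Let $L$ be $(b,V)$-calibrated, and put $V_1=(1+4M)^2V$. Let $\mathcal H_2=\{(h+h')/2:h,h'\in\mathcal H\}$. For $f\in\mathcal H_2$ and $h\in\mathcal H$, define
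$$Q_{f,h}(x,y)=L(y-f(x))-L(y-h(x))+\tfrac1{20}(f(x)-h(x))^2.$$
Let $\bar Q_{f,h}$ be $Q_{f,h}$ clipped to $[-100V_1,100V_1]$. Our estimator is
$$\hat f\in\arg\min_{f\in\mathcal H_2}\ \max_{h\in\mathcal H}P_n\bar Q_{f,h}.\tag{7}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\kappa\in(0,1]$ and $\zeta>0$. Let $\hat f$ be given by (7), using the loss of Theorem 1 with $b=\sqrt\kappa/200$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat f)\le(1+\kappa)R_{\mathcal H}+C\Big(\frac{D}{n\kappa^{\lambda+\zeta}}\Big)^{\frac2{2+s}}+C\,\frac{\log(2/\delta)}{n\kappa^{\lambda+\zeta}}.$$

With $\kappa=1$ and $f^\star\in\mathcal H$, this gives the rate of [8]. The proof rests on a uniform estimate of risk differences.

**Lemma 2.** *Under Assumptions 1 and 2, let $L$ be $(b,V)$-calibrated with $b\le1/200$. With probability at least $1-\delta$, all $f\in\mathcal H_2$ and $h\in\mathcal H$ satisfy*
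$$\Big|P_n\bar Q_{f,h}-\Big(R(f)-R(h)+\frac{d^2}{20}\Big)\Big|\le\frac{3d^2}{100}+50b^2\min\{R(f),R(h)\}+e_n,$$
*where $d=\|f-h\|_\rho$ and $e_n=C(DV/n)^{2/(2+s)}+CV\log(2/\delta)/n$.*

*Proof.* We bound three sources of error.

*Calibration.* Let $\Lambda_x(u)=\mathbb E[L(u+\varepsilon)-L(\varepsilon)\mid X=x]$. Symmetry gives $\Lambda_x'(0)=0$, so $|\Lambda_x'(u)-2u|\le b|u|$ for $|u|\le3M$. Integrate this between $f^\star(x)-h(x)$ and $f^\star(x)-f(x)$, and then over $x$. With $R_-=\min\{R(f),R(h)\}$, we obtain
$$\Big|\mathbb EQ_{f,h}-\Big(R(f)-R(h)+\frac{d^2}{20}\Big)\Big|\le bd\big(\sqrt{R_-}+d\big)\le\frac{d^2}{100}+50b^2R_-.$$

*Clipping.* Put $W=|L'(\varepsilon)|+3M\sqrt V+M$. Then $\mathbb E[W^2\mid X]\le V_1$, and
$$|Q_{f,h}-Q_{f',h'}|\le W\big(|f-f'|+|h-h'|\big).\tag{8}$$
The same bound holds for $\bar Q$. Since $Q_{h,h}=0$, we have $\mathbb EQ_{f,h}^2\le V_1d^2$. Therefore
$$|\mathbb EQ_{f,h}-\mathbb E\bar Q_{f,h}|\le\frac{\mathbb EQ_{f,h}^2}{100V_1}\le\frac{d^2}{100}.$$

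*Sampling.* We use the localization argument of [9]. Let $\mathcal G_t=\{\bar Q_{f,h}:\|f-h\|_\rho\le t\}$, which contains $0$. Let $A_t$ be the expected supremum of the absolute Rademacher averages over $\mathcal G_t$. Put $\hat v=\sup_{g\in\mathcal G_t}P_ng^2$.

Apply Assumption 2 to the measure with weights proportional to $W_i^2$ at the points $x_i$. By (8), the $L^2(P_n)$ entropy of $\mathcal G_t$ at radius $\eta$ is at most $CD(P_nW^2)^{s/2}\eta^{-s}$. Symmetrization and contraction give $\mathbb E\hat v\lesssim V(t^2+A_t)$. Dudley's bound and Hölder's inequality then yield
$$A_t\lesssim\sqrt{\frac Dn}\ \mathbb E\big[(P_nW^2)^{s/4}\,\hat v^{(2-s)/4}\big]\lesssim\sqrt{\frac{DV}{n}}\,(t^2+A_t)^{(2-s)/4}.$$
By Young's inequality, $A_t\le ct^2+C_c(DV/n)^{2/(2+s)}$ for every $c>0$.

Talagrand's inequality [3] bounds $\sup_{\mathcal G_t}|P_ng-\mathbb Eg|$ by $C(A_t+t\sqrt{V\omega/n}+V\omega/n)$ with probability at least $1-e^{-\omega}$. This is at most
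$$\frac{t^2}{400}+C_0\Big(\frac{DV}n\Big)^{\frac2{2+s}}+\frac{C_0V\omega}n.$$
Use this bound with $t_j^2=2^j\cdot400C_0V/n$ and $\omega_j=j+\log(2/\delta)$, for $j\ge0$. The failure probabilities sum to less than $\delta$, and $C_0Vj/n\le t_j^2/400$. For a given pair $(f,h)$, the least $j$ with $d\le t_j$ satisfies $t_j^2\le2d^2+t_0^2$. Hence $|P_n\bar Q_{f,h}-\mathbb E\bar Q_{f,h}|\le d^2/100+e_n$.

Adding the three errors proves the lemma. ∎

*Proof of Theorem 2.* Let $h_1$ minimize $R$ over $\mathcal H$. Let $f^\circ$ minimize $R(f)+\frac15\|f-h_1\|_\rho^2$ over the midpoints $f=(h_1+h)/2$, $h\in\mathcal H$. The parallelogram law gives
$$R\big((h_1+h)/2\big)\le R(h)-\tfrac14\|h-h_1\|_\rho^2.$$
Therefore, for every $h\in\mathcal H$,
$$R(h)-R(f^\circ)\ge\tfrac15\|f^\circ-h_1\|_\rho^2+\tfrac15\|h-h_1\|_\rho^2\ge\tfrac1{10}\|f^\circ-h\|_\rho^2.$$
In particular $R(f^\circ)\le R_{\mathcal H}$. On the event of Lemma 2, it follows that
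$$\max_{h}P_n\bar Q_{f^\circ,h}\le50b^2R_{\mathcal H}+e_n.\tag{9}$$
On the same event, taking $h=h_1$ shows that every $f\in\mathcal H_2$ satisfies
$$R(f)-R_{\mathcal H}\le\max_hP_n\bar Q_{f,h}+50b^2R_{\mathcal H}+e_n.\tag{10}$$
Combining (7), (9) and (10) gives $R(\hat f)\le(1+100b^2)R_{\mathcal H}+2e_n$. Finally, $100b^2\le\kappa$ and $V\lesssim\kappa^{-\lambda-\zeta}$. ∎

### 3.4 The Minimax Rate

Our main result shows that no estimator can improve the exponent.

**Theorem 3.** *Let $\mathcal H$ be convex, and suppose that $\log\mathcal N_2(\mathcal H,\eta)=\eta^{-s+o(1)}$ as $\eta\to0$, for some $s\in[0,2)$. Then, uniformly in $\Delta\in[0,9M^2]$,*
$$\mathcal R_n(\mathcal H,\Delta)=n^{o(1)}\Big[n^{-\frac2{2+s}}+\big(\Delta^{1-\theta}n^{-\theta}\big)^{\frac2{2+s\theta}}\Big].$$
*In particular, the unrestricted minimax excess risk is $n^{-2\theta/(2+s\theta)+o(1)}$. The upper bound does not require convexity.*

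The lower bound takes three lemmas. The first shows that the trade-off in Theorem 1 is optimal among all transformations of the response.

**Lemma 3.** *Let $\zeta>0$, $U\in(0,M]$ and $b\in(0,1/2]$. Suppose that $V=\int\varphi^2p_\alpha<\infty$ and*
$$|\mathbb E\varphi(u+rZ_\beta)-u|\le bU\quad\text{for all }|u|\le U,\ \beta\in[\alpha,2],\ r\in(0,1].$$
*Then $V\ge cb^{-2\lambda+\zeta}$, where $c$ does not depend on $U$, $b$ or $\varphi$.*

*Proof.* Passing to the odd part of $\varphi$ preserves the hypothesis and does not increase $V$. So assume that $\varphi$ is odd. Fix $\iota\in(0,a)$ and put $a'=a-\iota$. By Tonelli's theorem, we can choose $u\in[3U/4,U]$ with
$$\int_0^{2M}|\varphi(y)|\,|y-u|^{a'-1}dy<\infty.\tag{11}$$
For all $r>0$, define
$$g_\beta(r)=\frac{\mathbb E\varphi(u+rZ_\beta)}u=\int_0^\infty\varphi(y)k_\beta(r,y)\,dy,\qquad k_\beta(r,y)=\frac{p_{\beta,r}(y-u)-p_{\beta,r}(y+u)}u.$$
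The kernel $k_\beta$ is nonnegative, because $p_\beta$ is even and decreasing on $[0,\infty)$.

*Step 1: bounds on $g_\beta$.* For $r\le1$, the hypothesis gives $|g_\beta(r)-1|\le4b/3$. For $r\ge1$, (3) gives $k_\beta(r,y)\lesssim r^{-2}(1+y/r)^{-2}$. By the Cauchy–Schwarz inequality,
$$|g_\beta(r)|\lesssim\sqrt V\Big(r^{-4}\int_0^\infty\frac{(1+y)^{1+\alpha}}{(1+y/r)^4}\,dy\Big)^{1/2}\lesssim\sqrt V\,r^{-a}\qquad(r\ge1).\tag{12}$$
Since $g_\beta(1)\ge1/3$, this shows that $V\gtrsim1$. Put $N=\max(1,\sqrt V)/b$.

*Step 2: Mellin transforms.* Let $\operatorname{Re}z=-a'$. A change of variables gives, for $t\ne0$,
$$\int_0^\infty p_{\beta,r}(t)\,r^{-z-1}dr=\tfrac12|t|^{-z-1}\,\mathbb E|Z_\beta|^z.$$
Hence
$$\int_0^\infty g_\beta(r)r^{-z-1}dr=\frac{\mathbb E|Z_\beta|^z}{2u}\int_0^\infty\varphi(y)\big[|y-u|^{-z-1}-(y+u)^{-z-1}\big]dy.\tag{13}$$
To justify Fubini's theorem, use $k_\beta\ge0$ and repeat the computation with $|\varphi|$ and $z=-a'$. The resulting integral converges on $[0,2M]$ by (11). It converges at infinity because $\int_{2M}^\infty|\varphi(y)|y^{a'-2}dy\lesssim\sqrt V$.

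By (2), the quotient of (13) by $\Gamma(1-z/\beta)$ does not depend on $\beta$.

*Step 3: an analytic function that is small on $S$.* By (12), the function
$$F_\beta(z)=\frac{e^{z^2}}{\Gamma(1-z/\beta)}\Big(1-z\int_1^\infty g_\beta(r)r^{-z-1}dr\Big)$$
is analytic on $\operatorname{Re}z>-a$. It satisfies $F_\beta(0)=1$, and $F_\beta(k\beta)=0$ for every integer $k\ge1$.

Let $\Sigma$ be the strip $-a'\le\operatorname{Re}z\le2/\iota^2$. The reciprocal gamma function grows at most exponentially in vertical strips. So $(1+|z|)e^{z^2}/\Gamma(1-z/\beta)$ is bounded on $\Sigma$, uniformly in $\beta\in[\alpha,2]$. Thus $|F_\beta|\le CbN$ on $\Sigma$.

On the left edge of $\Sigma$, the bracket in $F_\beta$ equals
$$-z\int_0^\infty g_\beta(r)r^{-z-1}dr+z\int_0^1(g_\beta(r)-1)r^{-z-1}dr.$$
By Step 2, the first term makes the same contribution to $F_\beta$ for every $\beta$. The second term is $O(b|z|)$. Hence $|F_\alpha-F_\beta|\le Cb$ on the left edge. Hadamard's three-lines theorem now gives
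$$|F_\alpha(z)-F_\beta(z)|\le CbN^\iota\qquad(0\le z\le1/\iota).$$
Every point of $S$ has the form $k\beta$ with $\beta\in[\alpha,2]$, and is therefore a zero of some $F_\beta$. Consequently
$$|F_\alpha|\le CbN^\iota\quad\text{on }K=S\cap[0,1/\iota].$$

*Step 4: harmonic measure.* Let $\theta_\iota$ be the probability that Brownian motion from $0$ reaches $\partial\Sigma$ before $K$. The two-constants theorem [20], applied to the bounded analytic function $F_\alpha$, gives
$$1=|F_\alpha(0)|\le(CbN)^{\theta_\iota}(CbN^\iota)^{1-\theta_\iota}\le CbN^{\theta_\iota+\iota}.$$
A path that hits $S$ before the line $\operatorname{Re}z=-a$ also hits $K$ before $\partial\Sigma$, once $\iota$ is small. Hence $\theta_\iota\downarrow\theta$ as $\iota\downarrow0$. For a suitable $\iota$ we get $N\gtrsim b^{-1/\theta+\zeta/2}$. Since $V\gtrsim b^2N^2$ and $1/\theta=1+\lambda$, the lemma follows. ∎

**Lemma 4.** *Let $\zeta>0$, $U\in(0,M]$ and $0<t\le U/4$. There are finitely supported laws $\pi_\pm$ of a triple $(u,\beta,r)\in[-U,U]\times[\alpha,2]\times(0,1]$ under which $u$ has mean $\pm t$, and the densities $q_\pm$ of $u+rZ_\beta$ satisfy*
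$$\mathrm{KL}(q_+\|q_-)\le Ct^2(t/U)^{2\lambda-\zeta}.$$

*Proof.* Put $b=2t/U$, and let $V$ be half the lower bound in Lemma 3. The ball $\mathcal B=\{\varphi:\int\varphi^2p_\alpha\le V\}$ is weakly compact in $L^2(p_\alpha)$. For each triple, the functional $\varphi\mapsto\mathbb E\varphi(u+rZ_\beta)$ is weakly continuous, because $p_{\beta,r}(\cdot-u)/p_\alpha$ is bounded.

By Lemma 3, the weakly open sets $\{\varphi:|\mathbb E\varphi(u+rZ_\beta)-u|>2t\}$ cover $\mathcal B$. Take a finite subcover, with triples $(u_i,\beta_i,r_i)$ and densities $q_i=p_{\beta_i,r_i}(\cdot-u_i)$, for $1\le i\le l$. The compact convex set
$$\Big\{\Big(u_i-\int\varphi q_i\Big)_{i\le l}:\varphi\in\mathcal B\Big\}$$
is then disjoint from the cube $[-2t,2t]^l$. Separating the two sets gives real numbers $\mu_i$ with $\sum|\mu_i|=1$ and
$$\bar u:=\sum_i\mu_iu_i\ge2t+\sqrt V\,\Big\|\sum_i\mu_iq_i\Big\|_*,\qquad\text{where }\|q\|_*^2=\int\frac{q^2}{p_\alpha}.$$

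Put $\omega=t/\bar u\le1/2$. Let $\pi_\pm$ give mass $\omega|\mu_i|$ to $(\pm\operatorname{sgn}(\mu_i)u_i,\beta_i,r_i)$, and mass $1-\omega$ to $(0,\alpha,1)$. The means of $u$ are $\pm t$. Also $q_-\ge p_\alpha/2$, and
$$q_+(y)-q_-(y)=\omega\sum_i\mu_i\big(q_i(y)-q_i(-y)\big).$$
Thus $\|q_+-q_-\|_*\le2t/\sqrt V$. It follows that $\mathrm{KL}(q_+\|q_-)\le\chi^2(q_+\|q_-)\le8t^2/V$. ∎

Say that $\mathcal H$ *contains an $(m,t)$-cube* if there are points $x^1,\dots,x^m$ and levels $v_1,\dots,v_m$ such that, for each $\tau\in\{\pm1\}^m$, some $h_\tau\in\mathcal H$ has $h_\tau(x^j)=v_j+t\tau_j$ for all $j$.

**Lemma 5.** *Suppose that $\mathcal H$ contains an $(m,t)$-cube, and let $\Delta\in[0,9M^2]$. Then $\mathcal R_n(\mathcal H,\Delta)\ge t^2/4$ in each of the following cases:*

1. *$t\le\sqrt\Delta/12$ and $nt^2(t/\sqrt\Delta)^{2\lambda-\zeta}\le cm$;*
2. *$nt^2\le m/2$.*

*Proof.* In case 1, apply Lemma 4 with $U=\sqrt\Delta/3$. Let $N$ be a large integer. Since $\mathcal X$ has no isolated points, there are disjoint sets $\mathcal X_j$ of $N$ points each, on which every $h_\tau$ is within $\min(t,1/N)$ of $h_\tau(x^j)$. Let $X$ be uniform on their union.

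Draw $\tau$ uniformly. Given $\tau$, draw a triple $(u,\beta,r)$ from $\pi_{\tau_j}$ independently for each $j$ and each $x\in\mathcal X_j$. Set $f^\star(x)=v_j+u$, and let the noise at $x$ have the law of $rZ_\beta$. Outside these points, set $f^\star=0$ and use the noise $Z_\alpha$. Every realization satisfies Assumption 1, and $R_{\mathcal H}\le R(h_\tau)\le(U+2t)^2\le\Delta$.

Any estimator may be clipped to $[-2M,2M]$ without increasing its risk. Its worst-case excess risk is at least
$$\mathbb E\big[(\hat f(X)-f^\star(X))^2-(h_\tau(X)-f^\star(X))^2\big],\tag{14}$$
where $X$ is a new input and the expectation includes the random instance.

The $n+1$ inputs are distinct except with probability at most $(n+1)^2/N$. We may therefore compute (14) as if each observation, and the new input, received a fresh triple. The error tends to zero as $N\to\infty$, uniformly over estimators.

In this modified experiment the observations are i.i.d. given $\tau$, and $Y-v_j$ has density $q_{\tau_j}$ on $\mathcal X_j$. Given $\tau$, the sample, and the new input $X\in\mathcal X_j$, the value $f^\star(X)$ has mean $v_j+t\tau_j$. So (14) equals
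$$\frac1m\sum_{j=1}^m\mathbb E\big[(\hat f(X)-v_j-t\tau_j)^2\mid X\in\mathcal X_j\big]+o(1).\tag{15}$$

We finish with Assouad's argument. Estimate $\tau_j$ by the sign of the average of $\hat f-v_j$ over $\mathcal X_j$. By Jensen's inequality, a wrong sign contributes at least $t^2/m$ to (15). The Kullback–Leibler divergence between the sample laws with $\tau_j=1$ and $\tau_j=-1$, the other signs being fixed, is $(n/m)\mathrm{KL}(q_+\|q_-)$. This is at most $1/2$ if $c$ is small. By Pinsker's inequality, each sign is wrong with probability at least $1/4$. Letting $N\to\infty$ proves case 1.

In case 2, take $X$ uniform on $\{x^1,\dots,x^m\}$, $f^\star=h_\tau$ and $\varepsilon=Z_2$. The divergence between neighbouring sample laws is $nt^2/m$, and the same sign argument applies. ∎

*Proof of Theorem 3.* Put $t_*=(\Delta^\lambda/n)^{1/(2+2\lambda+s)}$. Then $t_*^2$ is the second term in the claimed rate. It is the larger term exactly when $\Delta\ge n^{-2/(2+s)}$, and in that case $n^{-1/(2+s)}\le t_*\le\sqrt\Delta$.

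*Upper bound.* Assumption 2 holds with $s+\iota$ in place of $s$, for every small $\iota>0$. Integrating over $\delta$ turns Theorem 2 into a bound in expectation. If $\Delta<n^{-2/(2+s)}$, take $\kappa=1$. Otherwise take $\kappa=t_*^2/\Delta$, so that $1/n\lesssim\kappa\le1$ and
$$\kappa\Delta=t_*^2,\qquad \frac1{n\kappa^\lambda}=t_*^{2+s}.$$
In both cases we obtain the claimed rate times $Cn^{O(\iota+\zeta)}$. Here $\iota$ and $\zeta$ are arbitrary.

*Lower bound.* Let $m(t)$ be the fat-shattering dimension of $\mathcal H$. This is the largest $m$ for which there are points $x^j$ and levels $v_j$ such that each $\tau\in\{\pm1\}^m$ admits an $h\in\mathcal H$ with $\tau_j(h(x^j)-v_j)\ge t$ for all $j$.

For such points, the compact convex set $\{(h(x^j)-v_j)_j:h\in\mathcal H\}$ has support function at least $t\|\cdot\|_1$. It therefore contains $[-t,t]^m$, and so $\mathcal H$ contains an $(m(t),t)$-cube.

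The theorem of Mendelson and Vershynin [15] states that
$$\log\mathcal N_2(\mathcal H,\eta)\le C\,m(c\eta)\log(2M/\eta)\qquad(0<\eta<M).$$
Hence, for every $\zeta>0$, we have $m(t)\ge t^{-s+\zeta}$ for all small $t$.

Fix $\iota>0$. If $\Delta\ge n^{-2/(2+s)}$, take $t=t_*n^{-\iota}$. For large $n$ we have $t\le\sqrt\Delta/12$ and
$$\frac{nt^2(t/\sqrt\Delta)^{2\lambda-\zeta}}{m(t)}\lesssim n^{-\iota(2+2\lambda+s)}\,t^{-2\zeta}.$$
Since $t\ge n^{-1/2-\iota}$, the right side tends to zero uniformly in $\Delta$ when $\zeta$ is small enough. Case 1 of Lemma 5 gives $\mathcal R_n\ge t_*^2n^{-2\iota}/4$.

If $\Delta<n^{-2/(2+s)}$, apply case 2 in the same way with $t=n^{-1/(2+s)-\iota}$. As $\iota$ is arbitrary, the theorem follows. ∎

### 3.5 Suboptimality of a Single Scale Parameter

Let $\mathcal H$ be the set of constants in $[-M,M]$. By Theorem 3, its unrestricted minimax excess risk is $n^{-\theta+o(1)}$.

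**Theorem 4.** *For this $\mathcal H$, for all large $n$ and every $\sigma>0$, there is a law satisfying Assumption 1 under which the MCCR estimator (1) has*
$$\mathbb ER(f_{\mathbf z})-R_{\mathcal H}\ge c\,n^{-\frac{2\alpha}{2+\alpha}}.$$

*Proof.* All our examples have $\mathbb Ef^\star(X)=0$, so the excess risk is $f_{\mathbf z}^2$. Let $\Psi(v)=\frac1n\sum_i\ell_\sigma'(y_i-v)$. This function is 2-Lipschitz, and $f_{\mathbf z}$ is either $\pm M$ or a zero of $\Psi$. Hence $|f_{\mathbf z}|\ge\min(M,|\Psi(0)|/2)$.

Put $T=n^{1/(2+\alpha)}$. It suffices to show that $|f_{\mathbf z}|\gtrsim T^{-\alpha}$ with probability bounded below. Let $\sigma_1\ge1$ be a large constant.

*Case $\sigma\ge T$.* Take $f^\star=0$ and $\varepsilon=Z_\alpha$. With probability at least $1/2$, at least $cnT^{-\alpha}$ observations have $|y_i|\in[T/2,T]$. Each of these has $|\ell_\sigma'(y_i)|\ge T/e$. Condition on the $|y_i|$ and apply the Paley–Zygmund inequality to the square of the resulting Rademacher sum. With probability bounded below, $|\Psi(0)|\gtrsim\sqrt{T^{2-\alpha}/n}=T^{-\alpha}$.

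*Case $\sigma_1\le\sigma<T$.* Let $f^\star(X)=\pm M$ with equal probabilities. Let the noise be $Z_\alpha$ where $f^\star=M$, and $Z_\alpha/2$ where $f^\star=-M$. With $\xi\sim N(0,2)$,
$$\mathbb E\Psi(0)=\frac\sigma2\,\mathbb E\Big[\xi\sin(\xi M/\sigma)\big(e^{-|\xi/\sigma|^\alpha}-e^{-|\xi/(2\sigma)|^\alpha}\big)\Big].$$
By dominated convergence, $\sigma^\alpha\mathbb E\Psi(0)\to-\frac M2(1-2^{-\alpha})\mathbb E|\xi|^{2+\alpha}$ as $\sigma\to\infty$. So $|\mathbb E\Psi(0)|\gtrsim T^{-\alpha}$ if $\sigma_1$ is large. By (5) and $|\ell_\sigma''|\le2$, the variance of $\Psi(0)$ is at most $C\sigma^{2-\alpha}/n\le CT^{-2\alpha}$. Cantelli's inequality gives the claim.

*Case $\sigma<\sigma_1$.* Let $f^\star(X)$ equal $M$ with probability $1/4$, and $-M/3$ otherwise. Let $\hat q$ be the sample frequency of the value $M$. Without noise, a zero $v$ of $\Psi$ with $|v|<M/3$ satisfies
$$\log\frac{\hat q\,(M-v)}{(1-\hat q)(M/3+v)}=\frac{(M-v)^2-(M/3+v)^2}{\sigma^2}.$$
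At $(v,\hat q)=(0,1/4)$, the left side is $0$ and the right side exceeds $8M^2/(9\sigma_1^2)$. So there is a small $c_0>0$, independent of $n$ and $\sigma$, such that $\Psi$ has no zero in $[-c_0,c_0]$ when $|\hat q-1/4|\le c_0$. This event has probability tending to one.

Now add the noise $rZ_\alpha$. For fixed $n$ and $\sigma$, the function $\Psi$ converges uniformly to its noiseless version as $r\to0$, almost surely. Hence $|f_{\mathbf z}|\ge c_0$ with probability at least $1/2$ when $r$ is small enough. ∎

### 3.6 Comments on the Results

**The remainder in Theorem 2 is optimal.** Let $\mathcal H$ be as in Theorem 3, and let $n^{-2\theta/(2+s\theta)}\le\kappa\le1$. Put $e_*=(n\kappa^\lambda)^{-2/(2+s)}$. Suppose that an estimator satisfies $\mathbb ER(\hat f)\le(1+\kappa)R_{\mathcal H}+e$ for every admissible law. Theorem 3 with $\Delta=n^{-\iota}e_*/\kappa$ gives
$$n^{-\iota}e_*+e\ge n^{-\frac{2\lambda\iota}{2+2\lambda+s}-o(1)}\,e_*.$$
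Since $2\lambda<2+2\lambda+s$ and $\iota>0$ is arbitrary, $e\ge n^{-o(1)}e_*$.

**Aggregation.** A set of $N\ge2$ functions satisfies Assumption 2 for every $s\in(0,2)$, with $D\lesssim\log N$. For $\log N\le n$, Theorem 2 with $\kappa=(\log N/n)^\theta$ gives excess risk $O((\log N/n)^{\theta-\zeta})$ for every $\zeta>0$. Lemma 5, applied to a set consisting of one cube of suitable size, gives the worst-case lower bound $c(\log N/n)^{\theta+\zeta}$. Thus the classical aggregation rate [23] is raised to the power $\theta$.

**The level $\Delta$ need not be known.** For $\Delta_i=9M^22^{-i}$, $0\le i\le\lceil\log_2n\rceil$, choose the loss as in the proof of Theorem 3, with $\delta=n^{-2}$. Let $\mathcal C_i$ be the set of $f\in\mathcal H_2$ whose criterion in (7) is at most the corresponding value of $50b^2\Delta_i+e_n$. Work on the intersection of the events of Lemma 2. Whenever $\Delta_i\ge R_{\mathcal H}$, (9) shows that $f^\circ\in\mathcal C_i$, and (10) bounds the excess risk throughout $\mathcal C_i$. Any member of the last nonempty intersection $\mathcal C_0\cap\dots\cap\mathcal C_i$ therefore attains the rate of Theorem 3 for all $\Delta$ at once.

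**The slowdown comes from the continuum of exponents.** Suppose that the stable exponents lie in a known finite set, as for the Gaussian–Cauchy mixtures simulated in [8]. Then (6) contains only finitely many powers of $\sigma$. In Lemma 1 we can take $m=1$ and let $B$ vanish at all the nonzero ones. Theorems 1 and 2 then hold for this smaller noise class with $\lambda=0$. The excess risk is at most $n^{-2/(2+s)+o(1)}$ at every level of misspecification.

## 4 Conclusion

Under bounded noise, misspecification does not change the learning rate of a hypothesis space with entropy exponent below two. Under mixture of symmetric stable noise it does, and the new exponent is determined by a harmonic measure. A signed mixture of correntropy-induced losses attains this exponent, while MCCR with any deterministic scale parameter does not.

Our bounds match up to a factor $n^{o(1)}$, which we have not determined. The estimator uses $\alpha$, $M$ and a bound on the noise scale, and we make no claim about its computational cost. The lower bound uses irregular targets and noise that varies with the input, so further restrictions on either may allow faster rates.
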